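# Rules of Probabilistic Independence for Four Real-Valued Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš and Studený determined the independence relations of four finite-valued random variables, of which there are 18,478. Building on their classification, we solve the same problem for four real-valued variables with an arbitrary joint distribution. We give a finite system of rules that is sound and complete for such variables, and show that they induce exactly 19,834 relations. Of the 1,356 new relations, 1,218 are not structural semi-graphoids. In particular, three of Studený's five rules fail, among them the rule with which he showed the semi-graphoid rules to be incomplete. Of the five families of generalized rules of Bolt and van der Gaag, two are sound for all distributions. Every non-tautological member of the other three has a counterexample, which necessarily has no joint density.

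**Keywords:** Probabilistic independence • Rules of independence • Structural semi-graphoid relations • Singular distributions

## 1 Introduction

Pearl's semi-graphoid rules [10] hold for all random variables. The further rules that are known for finite-valued variables were mostly obtained by information-theoretic arguments. Studený [14, 15] found five rules over four variables by cancelling multiinformation terms, and Bolt and van der Gaag [2] extended each of them to an infinite family. Matúš and Studený [7–9] determined all independence relations of four finite-valued variables; Studený [17] later derived this classification from conditional Ingleton inequalities. Four Gaussian variables are treated in [6], four binary variables in [3], and abstract approximations of the finite-valued class in [1].

For real-valued variables, multiinformation can be infinite, and its terms then cannot be cancelled. This already happens when one continuous variable is a function of some others. The known proofs thus leave open which of the rules express properties of independence itself and which depend on finiteness.

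In this paper we answer this question completely for four variables. Some rules survive, by arguments about conditional expectation operators. Some survive only with an additional premise. We prove that the resulting system is complete by constructing all relations that it allows beyond the finite-valued ones. The main construction enlarges a finite distribution infinitely often. Each step keeps prescribed independences exactly, and in the limit two of the variables determine a third. We also settle the soundness of the five families of [2] for every number of variables.

## 2 Preliminaries

We fix our notation and state the classification on which we build.

### 2.1 Semi-graphoid Independence Relations

A triplet $\langle A,B\mid C\rangle$ states that the disjoint sets of variables $A$ and $B$ are independent given $C$. Concatenation denotes union. For single variables $x,y$ we abbreviate $\langle x,y\mid K\rangle$ to $xy|K$, identify it with $yx|K$, and call $|K|$ its *order*. A semi-graphoid relation is determined by these elementary triplets, for which the semi-graphoid rules amount to the *exchange rule* [16, Lemma 2.2]:

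$$xy|K\ \wedge\ xz|yK\ \leftrightarrow\ xz|K\ \wedge\ xy|zK .$$

We therefore treat a relation over $a,b,c,d$ as a subset of the 24 elementary triplets. Rules are meant to hold under every permutation of the variables.

A relation is *discrete* if it is the set of all triplets that hold for some finite-valued variables. It is *real* if it arises in this way from real-valued variables. Values in any standard Borel space may be used instead, since they can be recoded injectively as real numbers. Real relations are closed under intersection: take two independent realizations and pair the corresponding variables.

### 2.2 Structural Semi-graphoid Independence Relations

A semi-graphoid relation over four variables is *structural* exactly if it is closed under the following rules [15]. We state one direction only, as each converse is a permuted copy.

$$
\begin{array}{lll}
A3:& ab|c,\ ab|d,\ cd|ab,\ cd|\varnothing &\to\ ab|\varnothing,\ cd|a,\ cd|b,\ ab|cd\\
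A4:& ab|c,\ ac|d,\ cd|ab,\ bd|\varnothing &\to\ ab|\varnothing,\ cd|a,\ bd|c,\ ac|bd\\
A5:& ab|c,\ bc|d,\ cd|a,\ ad|b &\to\ ab|d,\ bc|a,\ cd|b,\ ad|c\\
A6:& ab|c,\ ac|d,\ ad|b &\to\ ab|d,\ ac|b,\ ad|c\\
A7:& ab|cd,\ cd|ab,\ ac|\varnothing,\ bd|\varnothing &\to\ ab|\varnothing,\ cd|\varnothing,\ ac|bd,\ bd|ac
\end{array}
$$

The families $G3,\dots,G7$ of [2] generalize these rules. With indices modulo $n+1$, two of them read

$$
\begin{array}{ll}
G5:& \bigwedge_i\langle A_i,A_{i+1}\mid A_{i+2}\rangle\ \leftrightarrow\ \bigwedge_i\langle A_i,A_{i+1}\mid A_{i-1}\rangle \qquad (n\ge2),\\[2pt]
G6:& \bigwedge_i\langle A,B_i\mid B_{i+1}\cdots B_{i+k}\rangle\ \leftrightarrow\ \bigwedge_i\langle A,B_i\mid B_{i-k}\cdots B_{i-1}\rangle \qquad (0\le k\le n).
\end{array}
$$

### 2.3 Discrete Independence Relations

Each rule below has three fixed premises, and a fourth that may be any one of the listed alternatives.

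$$
\begin{array}{llll}
&\text{fixed premises}&\text{fourth premise}&\\
B1:& ab|\varnothing,\ cd|a,\ cd|b & ab|c,\ ac|d &\to\ cd|\varnothing\\
B2:& ab|\varnothing,\ ac|d,\ cd|b & ab|c,\ ab|d,\ bc|d,\ ad|c,\ bd|c,\ cd|a &\to\ ac|\varnothing\\
B3:& ab|c,\ ac|d,\ cd|b & ab|\varnothing,\ ab|d,\ bc|d,\ ad|c,\ bd|c,\ cd|a &\to\ ac|b\\
B4:& ab|c,\ ab|d,\ cd|ab & ab|\varnothing,\ ac|d &\to\ ab|cd\\
B5:& ab|c,\ ac|d,\ cd|ab & ab|\varnothing,\ ab|d,\ bc|d,\ ad|c,\ bd|c,\ cd|a &\to\ ac|bd
\end{array}
$$

Three sets of premises occur twice. Up to the exchange rule, these are the nineteen implications listed in [17].

**Discrete classification** ([7–9], in the form of [17]). *A semi-graphoid relation over four variables is discrete if and only if it is closed under $A3$–$A7$ and $B1$–$B5$.*

There are 18,478 such relations [12].

## 3 Rules for Real-Valued Variables

We first establish sound rules, then list the relations they allow, and finally realize these relations. Full proofs of the propositions are in the appendix.

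### 3.1 Sound Rules

Independence can be expressed through orthogonal projections in $L^2$; see for example [11]. For the first two groups of rules, such projections can take the place of multiinformation.

**Proposition 1.** *All rules $G5$ and $G6$, and hence $A5$ and $A6$, are sound for real-valued variables.*

**Proposition 2.** *The rules $B1$, $B2$ and $B3$ are sound for real-valued variables.*

The remaining rules all have a premise of order two. We call

$$ad|c,\qquad bd|c,\qquad cd|a$$

the *triggers*. Let $B5^*$ be rule $B5$ with a trigger as its fourth premise. Let $A4^*$ be rule $A4$ with a trigger as a fifth premise.

**Proposition 3.** *The rules $A4^*$ and $B5^*$ are sound for real-valued variables.*

The proof redraws one variable from a conditional distribution, a device borrowed from the copy argument of Zhang and Yeung [18].

Let $A3^*$ be rule $A3$ with $cd|a$ as a fifth premise. Here the cancellation of multiinformation terms is replaced by a cyclic permutation of operators under a trace.

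**Proposition 4.** *The rule $A3^*$ is sound for real-valued variables.*

We define $\mathcal R$ to be the system consisting of the semi-graphoid rules and

$$A3^*,\ A4^*,\ A5,\ A6,\ B1,\ B2,\ B3,\ B5^*.$$

### 3.2 Exceptional Relations

Put

$$\Pi=\{ab|c,\ ac|d,\ cd|ab\},\qquad \Pi'=\{ab|c,\ ab|d,\ cd|ab\}.$$

A relation is *exceptional* if, up to a permutation of the variables, it occurs in the following list.

$$
\begin{array}{lllr}
&\text{relation}&\text{violates}&\text{number}\\ \hline
E1& \text{any set of triplets of orders 0 and 2 not closed under } A7 & A7&1098\\
E2& \Pi'\cup\{cd|\varnothing\}\cup F,\quad F\subseteq\{ab|\varnothing,\ ab|cd\} & A3&24\\
E3& \Pi\cup\{bd|\varnothing\}\cup F,\quad F\subseteq\{ab|\varnothing,\ ac|bd\} & A4&96\\
E4& \Pi'\cup\{ab|\varnothing\}\cup F,\quad F\subseteq\{cd|a\} & B4&18\\
E5& \Pi\cup F,\quad \varnothing\ne F\subseteq\{ab|\varnothing,\ ab|d,\ bc|d\} & B5&120
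\end{array}
$$

The last column includes all permuted copies.

**Proposition 5.** *There are 1,356 exceptional relations. A relation over four variables that is closed under $\mathcal R$ is discrete or exceptional.*

### 3.3 Realizing the Exceptional Relations

The first family has simple realizations. Let $X,Y$ be independent and uniform modulo 1, and consider

$$X,\quad Y,\quad X+Y,\quad X-Y .$$

Any two of these variables are independent. Each pair determines all four variables, except for the last pair, which leaves $X$ and $Y$ with one common random bit. This violates $A7$.

**Proposition 6.** *Every set of elementary triplets of orders 0 and 2 over four variables is a real relation.*

For the other families we start from a finite distribution and add the triplet $cd|ab$ by a limiting process. The triplets of order at most one in a relation of family $Ei$ lie in the set $N_i$, where

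$$
\begin{aligned}
N_2&=\{ab|\varnothing,\ ab|c,\ ab|d,\ cd|\varnothing\},&
N_3&=\{ab|\varnothing,\ ab|c,\ ac|d,\ bd|\varnothing\},\\
N_4&=\{ab|\varnothing,\ ab|c,\ ab|d,\ cd|a\},&
N_5&=\{ab|\varnothing,\ ab|c,\ ab|d,\ ac|d,\ bc|d\}.
\end{aligned}
$$

An *extension* replaces each variable $x$ by $x'=(x,\xi_x)$, with $\xi_x$ finite-valued. We write $\mathsf E_K$ for conditional expectation given $K$. The next proposition lets the pair $ab$ learn about $c$, while other single variables and pairs learn almost nothing.

**Proposition 7.** *Let $a,b,c,d$ be finite-valued, let $i\in\{2,3,4,5\}$, let $W$ be a $0$–$1$ function of $c$, and let $\eta>0$. There is an extension such that:*

1. *every triplet of $N_i$ that holds for $a,b,c,d$ also holds for $a',b',c',d'$;*
2. $\|\mathsf E_{a'b'}W-\mathsf E_{ab}W\|_2\ \ge\ 10^{-6}\,\|W-\mathsf E_{ab}W\|_2^2$*;*
3. $\|\mathsf E_{K'}h-\mathsf E_Kh\|_1\le\eta$ *for every set $K\neq ab$ of at most two variables and every function $h$ of $abcd$ with $|h|\le1$.*

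Informally, $b,c,d$ receive long lists of weakly correlated signs, and $a$ receives a pointer to one position, selected as in rejection sampling. The constant in the second property does not depend on the numbers of values of the variables. This is essential, because these numbers grow with every step.

**Proposition 8.** *All relations in the families $E2$–$E5$ are real.*

### 3.4 The Classification

**Theorem.** *For a relation over four variables, the following are equivalent:*

1. *it is induced by real-valued random variables;*
2. *it is closed under $\mathcal R$;*
3. *it is discrete or exceptional.*

*There are exactly 19,834 such relations.*

*Proof.* Propositions 1–4 give $1\Rightarrow2$, Proposition 5 gives $2\Rightarrow3$, and Propositions 6 and 8 give $3\Rightarrow1$. No exceptional relation is discrete, so the number is $18{,}478+1{,}356$. ∎

Thus $\mathcal R$ is complete: the closure under $\mathcal R$ of any set of triplets over four variables is itself a real relation.

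The $1{,}218$ relations in $E1$–$E3$ are not structural. Conversely, of the 22,108 structural relations [16], at most $18{,}478+138$ are real. Neither class therefore contains the other. For larger numbers of variables we obtain the following.

**Proposition 9.** *Every non-tautological rule in the families $G3$, $G4$ and $G7$ fails for some real-valued variables. All these rules do hold if the joint distribution has a density with respect to a product of $\sigma$-finite measures, even if its multiinformation is infinite.*

## 4 Conclusions and Future Research

We have determined the independence relations of four real-valued variables and a finite complete system of rules for them. The five structural rules, which share one method of proof in the finite-valued case, fall into two groups. Rules $A5$ and $A6$ and their generalizations hold for all distributions. Rules $A3$, $A4$ and $A7$ and their generalizations can fail once there is no joint density.

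By Proposition 9, no relation in $E1$–$E3$ has a realization with a density. We have not decided whether some of the 138 relations in $E4$ and $E5$ have one. It would also be of interest to know which relations in $E2$–$E5$ can be realized by piecewise smooth functions of finitely many uniform variables.

## Appendix: Proofs

We use the following standard facts. The triplet $\langle A,B\mid C\rangle$ holds iff $\mathsf E_{BC}\mathsf E_A=\mathsf E_C\mathsf E_A$, and it implies $\mathsf E_B\mathsf E_A=\mathsf E_B\mathsf E_C\mathsf E_A$. On functions of mean zero, $xy|\varnothing$ means $\mathsf E_x\mathsf E_y=0$. Furthermore:

- **(F1)** $xy|z$ and $xz|y$ imply $\mathsf E_y\mathsf E_x=\mathsf E_z\mathsf E_x$, since both sides equal $\mathsf E_{yz}\mathsf E_x$. This is the double Markov property; compare [4].
- **(F2)** If $v=\mathsf E_x\mathsf E_yv$, then $v\in L^2(y)$, since $\mathsf E_y$ does not decrease the norm of $v$.

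### Proposition 1

Reversing the cyclic order exchanges the two sides of each rule, so one direction suffices.

For $G6$, take $f\in L^2(A)$ and put $v_i=\|\mathsf E[f\mid B_{i+1}\cdots B_{i+k}]\|$. Premise $i$ gives $v_i=\|\mathsf E[f\mid B_i\cdots B_{i+k}]\|\ge v_{i-1}$. Going round the cycle, all $v_i$ are equal. Hence $\mathsf E[f\mid B_i\cdots B_{i+k}]=\mathsf E[f\mid B_i\cdots B_{i+k-1}]$ for all $i$, which gives the consequents.

For $G5$, write $\mathsf E_i=\mathsf E_{A_i}$ and $S_i=\mathsf E_{i+1}\mathsf E_i$. Premise $i$ gives $S_i=S_{i+1}^*\mathsf E_i$, and therefore $S_i=\mathsf E_{i+1}S_{i+2}\mathsf E_i$. Applying this $n+1$ times yields $S_i=LS_iR$, where $L=\mathsf E_{i+1}\mathsf E_{i+3}\cdots \mathsf E_{i+2n+1}$ and $\|R\|\le1$.

By Halperin's theorem [5], the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. One factor of $L$ is $\mathsf E_{i-1}$. So for $g\perp L^2(A_{i-1})$ and every $f$,

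$$(S_if,g)=(S_iR^mf,\,L^{*m}g)\longrightarrow0\qquad(m\to\infty).$$

The range of $S_i$ thus lies in $L^2(A_{i-1})$. For $f\in L^2(A_i)$, premise $i-1$ gives $\mathsf E[f\mid A_{i-1}A_{i+1}]=S_if$, which is a function of $A_{i-1}$. This is consequent $i$. ∎

### Proposition 2

We work on functions of mean zero. Rules $B2$ and $B3$ share the premises $ac|d$ and $cd|b$, which give

$$T:=\mathsf E_c\mathsf E_a=\mathsf E_c\mathsf E_d\mathsf E_a=\mathsf E_c\mathsf E_b\mathsf E_d\mathsf E_a .$$

If both $ab|\varnothing$ and $ab|c$ hold, then $\mathsf E_a\mathsf E_c\mathsf E_b=0$. Hence $T^*T=\mathsf E_aT=0$. This is $ac|\varnothing$, and exchange gives $ac|b$.

Each of the other five choices of the fourth premise yields one of

$$\text{(I)}\quad \operatorname{ran}T\subseteq L^2(b),\qquad\qquad \text{(II)}\quad TT^*=\mathsf E_c\mathsf E_b\mathsf E_a\mathsf E_c .$$

- For $bd|c$, (F1) gives $\mathsf E_c\mathsf E_d=\mathsf E_b\mathsf E_d$, hence (I).
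- For $ad|c$, (F1) gives $\mathsf E_d\mathsf E_a=T$. So $T=\mathsf E_c\mathsf E_bT$, and (F2) gives (I).
- For $ab|d$, we have $T=\mathsf E_c\mathsf E_b\mathsf E_a$, hence (II).
- For $bc|d$, (F1) gives $\mathsf E_c\mathsf E_d=\mathsf E_c\mathsf E_b$, so again $T=\mathsf E_c\mathsf E_b\mathsf E_a$.
- For $cd|a$, (F1) gives $\mathsf E_a\mathsf E_c=\mathsf E_d\mathsf E_c$. So $TT^*=\mathsf E_c\mathsf E_d\mathsf E_c=\mathsf E_c\mathsf E_b\mathsf E_d\mathsf E_c$, which is (II).

Under $ab|\varnothing$, (I) gives $T^*T=\mathsf E_a\mathsf E_bT=0$ and (II) gives $TT^*=0$. This proves $B2$.

Under $ab|c$, (II) becomes $TT^*=\mathsf E_c\mathsf E_bTT^*$. This implies (I) by (F2), because $T$ and $TT^*$ have the same closure of their ranges. By (I), the range of $\mathsf E_{bc}\mathsf E_a=T$ lies in $L^2(b)$, which is $ac|b$. This proves $B3$.

For $B1$ with $ac|d$, rule $B2$ gives $ac|\varnothing$, and exchange with $cd|a$ gives $cd|\varnothing$. For $B1$ with $ab|c$,

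$$\mathsf E_d\mathsf E_c\mathsf E_d=(\mathsf E_d\mathsf E_a\mathsf E_c)(\mathsf E_c\mathsf E_b\mathsf E_d)=\mathsf E_d\mathsf E_a\mathsf E_b\mathsf E_d=0 .\qquad∎$$

### Proposition 3

Let $P$ satisfy $ab|c$, $ac|d$, $cd|ab$ and a trigger. Put $\mathcal G=\sigma(d)$ for the triggers $ad|c$ and $bd|c$. For the trigger $cd|a$, put $\mathcal G=\sigma(a)\cap\sigma(d)$, with completed $\sigma$-algebras. We claim that for $f\in L^2(a)$,

$$\mathsf E_{bc}\,\mathsf E[f\mid\mathcal G]=\mathsf E_cf=\mathsf E_{bc}f. \tag{1}$$

The second equality is $ab|c$. For $ad|c$, the first follows from $\mathsf E_df=\mathsf E_cf$. For $bd|c$, we have $\mathsf E_{bc}\mathsf E_df=\mathsf E_c\mathsf E_df=\mathsf E_cf$.

For $cd|a$, (F1) shows that $\mathsf E_ah=\mathsf E[h\mid\mathcal G]$ for all $h\in L^2(c)$. Taking adjoints gives $\mathsf E_c\mathsf E[f\mid\mathcal G]=\mathsf E_cf$. As $\mathsf E[f\mid\mathcal G]$ is a function of $a$, the premise $ab|c$ allows us to replace $\mathsf E_c$ on the left by $\mathsf E_{bc}$.

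Define $Q$ by drawing $(b,c,d)$ from $P$, and then drawing $a$ from its conditional distribution given $\mathcal G$. Then $Q$ satisfies $\langle a,bc\mid d\rangle$. It has the same marginal as $P$ on $bcd$ and, by (1), on $abc$.

For $h\in L^2(c)$, the norms $\|\mathsf E_{ab}h\|$ and $\|\mathsf E_{bd}h\|$ are thus the same under $P$ and $Q$. Under $P$ the first equals $\|\mathsf E_{abd}h\|$, so it is the larger one. Under $Q$ the second equals $\|\mathsf E_{abd}h\|$, so it is the larger one. The norms are therefore equal, and $\mathsf E_{ab}h=\mathsf E_{abd}h=\mathsf E_{bd}h$ under both distributions. So $P$ satisfies $ac|bd$, which proves $B5^*$, and $Q$ satisfies $cd|ab$.

Now assume also $bd|\varnothing$. In $Q$ we apply the exchange rule three times:

- $ab|d$ and $bd|\varnothing$ give $ab|\varnothing$ and $bd|a$;
- $bd|a$ and $cd|ab$ give $cd|a$ and $bd|ac$;
- $bd|ac$ and $ab|c$ give $bd|c$.

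The triplets $ab|\varnothing$ and $bd|c$ transfer to $P$ through the common marginals. The triplet $cd|a$ is either the trigger itself, or it transfers too, since for $\mathcal G=\sigma(d)$ the marginals on $acd$ agree. This proves $A4^*$. ∎

### Proposition 4

Rule $B1$, with the pairs $ab$ and $cd$ interchanged, gives $ab|\varnothing$.

Let $T_{xy}:L^2(y)\to L^2(x)$ be the restriction of $\mathsf E_x$. Let $f_a,f_b,f_c,f_d$ be bounded functions of the respective variables, acting by multiplication. If $xy|\varnothing$ and $xy|z$ hold, then

$$(u,\,T_{xz}f_zT_{zy}v)=\mathsf E[uvf_z]\qquad(u\in L^2(x),\ v\in L^2(y)).$$

So $T_{xz}f_zT_{zy}$ has the bounded kernel $\mathsf E_{xy}f_z$ with respect to the product of the distributions of $x$ and $y$. It is therefore Hilbert–Schmidt.

Put $X=f_aT_{ac}$ and $Y=f_cT_{cb}f_bT_{bd}f_dT_{da}$. Then

$$XY=f_a\,(T_{ac}f_cT_{cb})\,f_b\,(T_{bd}f_dT_{da})$$

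is of trace class. By $cd|ab$, its trace is $\mathsf E[f_af_b\,\mathsf E_{ab}f_c\,\mathsf E_{ab}f_d]=\mathsf E[f_af_bf_cf_d]$.

We use the following consequence of Lidskii's theorem [13, Chap. 3]: if $X,Y$ are bounded and both $XY$ and $YX$ are of trace class, then their traces are equal. Here

$$YX=f_c\,(T_{cb}f_bT_{bd})\,f_d\,(T_{da}f_aT_{ac}).$$

First take $f_a=1$. By $cd|\varnothing$ and $cd|a$, the last factor maps each function to its mean. So $YX$ has rank at most one, and its trace is $\mathsf E[f_b\,\mathsf E_bf_c\,\mathsf E_bf_d]$. Equality of the traces gives $cd|b$.

Now both bracketed factors of $YX$ are Hilbert–Schmidt for arbitrary $f_a$. Its trace is $\mathsf E[f_cf_d\,\mathsf E_{cd}f_a\,\mathsf E_{cd}f_b]$, and equality of the traces gives $ab|cd$. ∎

### Proposition 5

*Counting.* The twelve triplets of orders 0 and 2 form three groups of four, one for each way of splitting the variables into two pairs. Of the 16 subsets of a group:

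- one contains both triplets of each order;
- three contain both triplets of order 0 but not both of order 2;
- three contain both triplets of order 2 but not both of order 0;
- nine contain neither pair of triplets.

A set is closed under $A7$ in exactly two situations. In the first, no group contains both its triplets of order 0, or no group contains both of order 2. This gives $2\cdot12^3-9^3=2727$ sets. In the second, every group is of the first or the last kind, and at least one is of the first. This gives $10^3-9^3=271$ sets. So $E1$ has $4096-2998=1098$ members.

The families $E2$, $E3$ and $E4$ have $4\cdot6$, $4\cdot24$ and $6+12$ members. In $E5$, the four choices with $bc|d\in F$ are symmetric in $a,b$ and the other three have no symmetry, which gives $4\cdot12+3\cdot24$. The triplets of orders 0 and 1 distinguish the families from each other. The total is 1,356.

*Classification.* Let $M$ be closed under $\mathcal R$ and not discrete. After a permutation, $M$ violates the displayed form of $A7$, $A4$, $B5$, $A3$ or $B4$. Each arrow below is one application of the exchange rule with a triplet assumed in the case at hand.

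**Case 1: $M$ violates $A7$.** We have the cycle

$$ab|d\ \Rightarrow\ bd|a\ \Rightarrow\ cd|a\ \Rightarrow\ ac|d\ \Rightarrow\ ab|d .$$

Its steps also produce $ab|\varnothing$, $bd|ac$, $cd|\varnothing$ and $ac|bd$, which are all the consequents. So $ab|d,\ ac|d\notin M$. The three permutations that swap two disjoint pairs preserve the rule. Hence $bd|c\notin M$, and $bc|d\notin M$ because $bc|d\Rightarrow bd|c$. By the same symmetries, $M$ has no triplet of order one. So $M$ is in $E1$.

**Case 2: $M$ violates $A4$ or $B5$.** Then $\Pi\subseteq M$, and $M$ contains no trigger, by $A4^*$ or $B5^*$. Eight further triplets lead to a trigger and are therefore absent:

$$
\begin{gathered}
cd|\varnothing\Rightarrow cd|a,\qquad bc|\varnothing\Rightarrow bc|a\Rightarrow cd|a,\qquad bd|a\Rightarrow bd|ac\Rightarrow bd|c,\\
ad|\varnothing\Rightarrow ad|c,\qquad ad|b\Rightarrow ad|bc\Rightarrow ad|c .
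\end{gathered}
$$

Four more triplets occur on the left-hand sides of

$$ac|\varnothing\Rightarrow ac|b\Rightarrow cd|b\wedge ac|bd,\qquad bc|ad\Rightarrow bc|d\wedge ac|bd,\qquad ab|cd\Rightarrow ab|d\wedge ac|bd. \tag{2}$$

The six triplets that remain are $ab|\varnothing$, $bd|\varnothing$, $ac|bd$, $cd|b$, $bc|d$ and $ab|d$.

Suppose $bd|\varnothing\in M$. Then $cd|b\Rightarrow bd|c$, $bc|d\Rightarrow bd|c$ and $ab|d\Rightarrow bd|a$. These three triplets are absent, and hence so are the four in (2). So $M$ is in $E3$.

Suppose $bd|\varnothing\notin M$. Then the violated rule is $B5$. So $ac|bd\notin M$, the four triplets in (2) are absent, and $M$ contains one of $ab|\varnothing$, $ab|d$, $bc|d$. Rule $B3$ then excludes $cd|b$, since it would give $ac|b$. So $M$ is in $E5$.

**Case 3: $M$ violates $A3$ or $B4$.** Then $\Pi'\subseteq M$, and

$$ac|\varnothing\Rightarrow ac|b\Rightarrow ac|bd\Rightarrow ac|d\wedge ab|cd. \tag{3}$$

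By swapping $a,b$ or $c,d$, similar chains cover all sixteen triplets about the pairs $ac,ad,bc,bd$.

Suppose $cd|\varnothing\in M$. Rule $A3^*$ excludes $cd|a$ and $cd|b$. Since $ac|d\Rightarrow cd|a$, all sixteen triplets are absent. So $M$ is in $E2$.

Suppose $cd|\varnothing\notin M$. Then the violated rule is $B4$, so $ab|cd\notin M$ and the first three triplets of (3) are absent. If $ac|d\in M$, then $M$ violates $B5$ and Case 2 applies. By symmetry, we may thus assume that all sixteen triplets are absent. The fourth premise of $B4$ is then $ab|\varnothing$. By $B1$, at most one of $cd|a$ and $cd|b$ is in $M$. So $M$ is in $E4$. ∎

### Proposition 6

Let $X,Y$ be independent and Haar distributed on a compact abelian group $G$, and take the variables $X$, $Y$, $X+Y$, $X-Y$. Five of the six pairs are images of $(X,Y)$ under automorphisms of $G^2$. Each of these pairs is independent and determines all four variables. For the pair $(X+Y,X-Y)$ we compare three groups.

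- For $G=\mathbb Z/3\mathbb Z$ the same holds. Given one variable, any two others are non-constant and determine each other. The relation is exactly the set $T$ of all twelve triplets of orders 0 and 2.
- For $G=\mathbb R/\mathbb Z$ the pair is independent. Given its value, $(X,Y)$ is uniform on two points that differ by $(\frac12,\frac12)$. Exactly one triplet of $T$ fails, and it has order 2.
- For the 2-adic integers the pair determines $X$ and $Y$, but its two members have the same parity. Exactly one triplet of $T$ fails, and it has order 0.

Every subset of $T$ is an intersection of permuted copies of these three relations. ∎

### Proposition 7

Write $\omega=(\omega_a,\omega_b,\omega_c,\omega_d)$ for the value of the given variables, and $\Lambda$ for the set of values of $a$. For $\lambda\in\Lambda$ put

$$m_\lambda=\mathsf E[W\mid a=\lambda,\,b=\omega_b],\qquad \varphi_\lambda=W(\omega_c)-m_\lambda,\qquad \psi_\lambda=\mathsf E[W\mid a=\lambda,\,b=\omega_b,\,d=\omega_d]-m_\lambda,$$

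where expectations given null events are read as 0. These numbers lie in $[-1,1]$. Put $\varphi=\varphi_{\omega_a}$ and $\psi=\psi_{\omega_a}$. Then

$$\varphi=W-\mathsf E_{ab}W,\qquad \mathsf E_{ab}\varphi=0,\qquad \mathsf E_{abd}\varphi=\psi .$$

**Records.** A *record* $r$ has the three parts

$$r_b=s_b,\qquad r_c=(\lambda_c,s_c),\qquad r_d=(\lambda_d,k,s_d),$$

with signs $s_x=\pm1$, labels $\lambda_c,\lambda_d\in\Lambda$, and $k\in\{1,2,3\}$. For each $\omega$ we define a distribution $P$ of a record, and a distribution $Q$ of a record together with a fourth sign $s_a$.

Under both, $k$ is uniform and independent of the labels. Under $P$ the labels are uniform; they are independent for $N_2,N_4$ and equal for $N_3,N_5$. Under $Q$ both labels equal $\omega_a$. Given the labels and $k$, the signs have probabilities proportional to $1+\sum\rho_{xy}s_xs_y$, the sum running over all pairs of signs present. With $\delta=1/10$, the coefficients are:

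$$
\begin{array}{c|ccc|ccc}
&\rho_{bc}&\rho_{bd}&\rho_{cd}&\rho_{ac}&\rho_{ad}&\rho_{ab}\\ \hline
N_2,N_4&\delta\varphi_{\lambda_c}&\delta\psi_{\lambda_d}&0\text{ in }P,\ \delta^2\text{ in }Q&\delta&\delta&\delta^2\varphi\\
N_3&\delta\varphi_{\lambda_c}&0&\delta&\delta^2&\delta&\delta^3\varphi\\
N_5&\beta_k\gamma_k&\beta_k&\gamma_k&\alpha_k\gamma_k&\alpha_k&\alpha_k\beta_k+\frac{\delta^4}{9}(\varphi-\psi)
\end{array}
$$

In the last row, $\lambda$ is the common label and

$$\alpha=\delta\,(0,1,1),\qquad \beta=\delta\,\bigl(1,\,-m_\lambda,\,m_\lambda+\tfrac{\delta^2}{3}\psi_\lambda\bigr),\qquad \gamma=\delta\,(W,1,0).$$

In every row the absolute values sum to less than 1, so all sign patterns have positive probability.

A bar denotes the average over $k$. We have $\overline{\beta\gamma}=\delta^2\varphi_\lambda/3$, $\overline{\alpha\gamma}=\delta^2/3$ and $\overline{\alpha\beta}=\delta^4\psi_\lambda/9$. So in every row, $\bar\rho_{ac}$ is constant and $\bar\rho_{bc}$ depends only on $\lambda_c,\omega_b,\omega_c$. Under $Q$,

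$$\bar\rho_{ab}=\bar\rho_{ac}\,\bar\rho_{bc}=\theta\varphi\qquad\text{for a constant }\theta\ge\delta^4/9. \tag{4}$$

We will also use that if $\rho_{xy}=\rho_{xz}\rho_{yz}$, then the distribution of these three signs factorizes as

$$\tfrac18(1+\rho_{xz}s_xs_z)(1+\rho_{yz}s_ys_z). \tag{5}$$

**The extension.** We draw records $r^1,\dots,r^n$. For $x=b,c,d$ we put $\xi_x=(r_x^1,\dots,r_x^n)$. Let $Q_0$ be the marginal of $Q$ on the record. Its support lies in that of $P$, so there is an $\varepsilon\in(0,1)$ with $\varepsilon Q_0\le P$ for all $\omega$.

For $N_2,N_3,N_5$, the component $\xi_a$ is either a pair $(j,s_a)$ or the symbol 0. Given $\omega$, the joint probabilities of the records and $\xi_a$ in these two cases are

$$\prod_{l<j}(P-\varepsilon Q_0)(r^l)\ \cdot\ \varepsilon Q(r^j,s_a)\ \cdot\ \prod_{l>j}P(r^l),\qquad\qquad \prod_{l\le n}(P-\varepsilon Q_0)(r^l). \tag{6}$$

The sum over $\xi_a$ telescopes, so the records alone have exactly the distribution $P^n$. We choose $n$ so large that $p=\Pr(\xi_a\neq0\mid\omega)=1-(1-\varepsilon)^n\ge\frac12$.

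For $N_4$ we always have $\xi_a=(j,s_a)$, so $p=1$. We use the probabilities

$$\frac1n\,Q(r^j,s_a)\prod_{l\ne j}P(r^l). \tag{7}$$

The records alone then have density $\frac1n\sum_j(Q_0/P)(r^j)$ with respect to $P^n$. This is an average of independent bounded variables with mean 1. Their distribution is therefore within $O(n^{-1/2})$ of $P^n$ in total variation, uniformly over the finitely many $\omega$.

**Property 1.** A valid triplet $xy|K$ stays valid if $\Pr(\xi_{xyK}\mid\omega_{xyK})$ is the product of a function of $(\xi_{xK},\omega_{xK})$ and a function of $(\xi_{yK},\omega_{yK})$. We verify this for each triplet of $N_i$.

First consider the triplets of the form $ay|K$. For each we give a kernel $\kappa(r_y\mid r_K)$ that depends on $\omega$ only through $\omega_{yK}$. Each of the following three distributions will equal $\kappa$ times a factor depending only on $r_K$, $s_a$ and $\omega_a$:

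- the marginal of $P$ on $(r_y,r_K)$;
- the marginal of $Q_0$ on $(r_y,r_K)$;
- the conditional mean, given $\omega_{ayK}$, of the marginal of $Q$ on $(r_y,r_K,s_a)$.

This suffices. The first two distributions depend only on $\omega_{ayK}$, and $Q$ occurs at most once in each product in (6) and (7). After marginalizing and conditioning on $\omega_{ayK}$, each product therefore equals $\prod_l\kappa(r_y^l\mid r_K^l)$ times a function of $\xi_{aK}$ and $\omega_a$.

The kernels are as follows.

- For $ab|\varnothing$, take $\kappa=\frac12$. Use (4) and $\mathsf E_{ab}\varphi=0$.
- For $ab|c$, take $\kappa=\frac12(1+\bar\rho_{bc}s_bs_c)$. Use (4) and (5).
- For $ab|d$, in $N_2,N_4,N_5$, take $\kappa=\frac12(1+\rho_{bd}s_bs_d)$. For each $k$, the conditional mean of $\rho_{ab}$ given $\omega_{abd}$ is $\rho_{ad}\rho_{bd}$, because $\mathsf E_{abd}\varphi=\psi$. So (5) applies.
- For $ac|d$, in $N_3,N_5$, take $\kappa=\frac12(1+\rho_{cd}s_cs_d)\,\mathbf 1[\lambda_c=\lambda_d]$. Use $\rho_{ac}=\rho_{ad}\rho_{cd}$ and (5).

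The triplets that do not involve $a$ are governed by $P^n$. For $cd|\varnothing$ in $N_2$ and for $bd|\varnothing$ in $N_3$, the two parts of a record are independent and uniform under $P$. For $bc|d$ in $N_5$, (5) applies for each label and each $k$. There $\beta_k$ depends on $\omega$ only through $\omega_{bd}$, and $\gamma_k$ only through $\omega_c$.

The last triplet is $cd|a$ in $N_4$. In (7), the parts $r_c^l$ and $r_d^l$ are independent and uniform for $l\ne j$. At position $j$, both labels equal $\omega_a$, and $\rho_{cd}=\rho_{ac}\rho_{ad}$ with constant coefficients. So (5) again gives the factorization.

**Property 2.** Put $\chi=s_as_b^j$ if $\xi_a=(j,s_a)$, and $\chi=0$ otherwise. This is a function of $a'b'$ with $|\chi|\le1$. By (4), $\mathsf E[\chi\mid\omega]=p\theta\varphi$. Hence

$$\|\mathsf E_{a'b'}W-\mathsf E_{ab}W\|_2\ \ge\ \mathsf E[(\mathsf E_{a'b'}W-\mathsf E_{ab}W)\chi]\ =\ \mathsf E[\varphi\chi]\ =\ p\theta\|\varphi\|_2^2 ,$$

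and $p\theta\ge\delta^4/18>10^{-6}$.

**Property 3.** For $K=a$, $ac$ or $ad$, the distribution of $\xi_K$ given $\omega$ depends only on $\omega_a$. For $K\subseteq bcd$ with $|K|\le2$, the marginal of $P$ on $r_K$ depends only on $\omega_K$.

So the distribution of $\xi_K$ given $\omega$ is within total variation distance $\tau$ of one that depends only on $\omega_K$. Here $\tau=0$ for (6), and $\tau=O(n^{-1/2})$ for (7). For every function $g$ of $K'$ with $|g|\le1$, it follows that $|\mathsf E[(h-\mathsf E_Kh)g]|\le4\tau$. Thus $\|\mathsf E_{K'}h-\mathsf E_Kh\|_1\le4\tau$, which is at most $\eta$ for large $n$. ∎

### Proposition 8

Let $M$ be in family $Ei$, and let $N\subseteq N_i$ consist of its triplets of order at most one. We first check that $N$ is discrete.

The exchange rule does not apply to any two triplets of $N_i$. Of the other rules in Sect. 2, only $A5$, $A6$ and $B1$–$B3$ have no premise of order two. Each of these has at least three premises of order one, which rules out $N_2$ and $N_3$. Each has either three different conditioning variables, or a premise of order zero containing a conditioning variable, which rules out $N_5$. For $N_4$, the three premises of order one would be $ab|c$, $ab|d$, $cd|a$. They match only the rules $B1$ and $B2$ in forms that require $cd|\varnothing$, and this triplet is not in $N_4$.

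By the discrete classification, there are thus finite-valued variables $a_0,b_0,c_0,d_0$ whose relation is exactly $N$.

**A second kind of extension.** Besides $cd|ab$, the relation $M$ may contain one more triplet of order two. Its conditioning pair $xy$ is $cd$ for $E2$ and $bd$ for $E3$. In that case, for a $0$–$1$ function $W$ of $a$, we may extend $x$ and $y$ by signs with conditional probabilities

$$\tfrac14\bigl(1+s_xs_y\,(W-\mathsf E_{xy}W)\bigr).$$

Each sign alone is independent of all old variables. The two signs together are uniform and independent of the old $x,y$. The only triplet of $N_i$ that involves both $x$ and $y$ is $xy|\varnothing$, so all of $N$ is preserved. Sets that do not contain both $x$ and $y$ gain no information about the old variables. Taking $\chi=s_xs_y$ gives property 2 for the pair $xy$, with constant 1.

**The limit.** We extend the variables in infinitely many rounds. In each round we apply Proposition 7 once for every $0$–$1$ function of the variable $c$ as it stood at the start of the round. If $M$ has a second triplet of order two, we also apply the second kind of extension once for every such function of $a$. The errors $\eta$ are chosen with a small sum $\eta^*$, fixed below.

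Let $a_t,b_t,c_t,d_t$ be the variables after $t$ steps. Let $a_\infty,b_\infty,c_\infty,d_\infty$ be the sequences of all their components. These take values in standard Borel spaces. We show that their relation is $M$.

Let $uv|K\in N$, and let $f,g$ be bounded functions of $u_s,v_s$. Then $\mathsf E_{K_t}(fg)=\mathsf E_{K_t}f\cdot\mathsf E_{K_t}g$ for all $t\ge s$. By martingale convergence this also holds for $K_\infty$. Such functions generate $u_\infty$ and $v_\infty$, so $uv|K$ holds in the limit.

Let $W$ be a $0$–$1$ function of some $c_s$. The martingale $\mathsf E_{a_tb_t}W$ converges in $L^2$, so its increments tend to zero. Since $W$ is treated infinitely often, property 2 forces the limit to be $W$. Hence $c_\infty$ is almost surely a function of $a_\infty b_\infty$, and $cd|ab$ holds. In the same way, if $M$ has a second triplet of order two, then $a_\infty$ is a function of its conditioning pair, and that triplet holds too.

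Finally, let $uv|K\notin M$. This triplet fails initially, so there are $0$–$1$ functions $f,g$ of $u_0,v_0$ with

$$\Delta=\|\mathsf E_{K_0}(fg)-\mathsf E_{K_0}f\cdot\mathsf E_{K_0}g\|_1>0 .$$

The set $K$ is not the conditioning pair of a triplet of order two in $M$. By property 3, each of the three conditional expectations therefore changes by at most $\eta^*$ in $L^1$ over the whole construction. Choose $3\eta^*$ smaller than each of the finitely many values $\Delta$. Then every triplet outside $M$ fails in the limit. ∎

### Proposition 9

A triplet whose first or second argument is constant always holds, and constant variables can be dropped from a conditioning set. In the notation of [2], make all variables constant except

- $A,B,C_1,D_1$ in $G3$;
- $A,B,C_1,C_2$ in $G4$;
- $A_0,\dots,A_3$ in $G7$, where $n\ge3$.

The rules then reduce to $A3$, $A4$ and $A7$. These fail by Propositions 6 and 8.

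The second claim is a pointwise version of Studený's cancellation argument. Let $p_K$ denote the marginal densities. For a triplet $t=\langle A,B\mid C\rangle$ put

$$R_t=\frac{p_{AC}\,p_{BC}}{p_{ABC}\,p_C}.$$

This variable is almost surely positive and finite. As $p_{AC}p_{BC}/p_C$ is a probability density, $\mathsf E R_t\le1$, and $t$ holds iff $R_t=1$ almost surely.

Since the multiinformation terms of the rule cancel [2], the product of the $R_t$ over the premises equals the product over the consequents. If the premises hold, the $R_t$ of the consequents have geometric mean 1. Their arithmetic mean is then at least 1, and its expectation is at most 1. The two means agree almost surely, so every $R_t$ equals 1 and all consequents hold. ∎
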